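# Globally accurate multi-cut models for stochastic convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many stochastic linearizations are needed to build a multi-cut model that is within $\varepsilon$ of an expected convex function on a whole ball of $\mathbb R^n$. With exact data, order $\varepsilon^{-n/2}$ cuts are needed. When sampled values have standard deviation $\sigma$, averaging spends $(\sigma/\varepsilon)^2$ oracle calls per cut. It is shown that, for $n\ge3$ and one call per sample, the optimal price is only $(\sigma/\varepsilon)\log(1/\varepsilon)$. Matching upper and lower bounds, including logarithmic factors, are obtained in every fixed dimension, with no smoothness and only second moments. Max-one-cut models whose points and weights ignore the sampled values need, up to logarithms, at least the square of the optimal number of calls when $n\geq2$.

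**Keywords.** stochastic approximation, multi-cut model, uniform approximation, oracle complexity.

**AMS subject classifications.** 90C15, 90C25, 90C60, 62G08, 52A27.

## 1 Introduction

The stochastic convex composite optimization (SCCO) problem is
$$\min_x\ f(x)+h(x),\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$
where $h$ and $F(\cdot,\xi)$ are convex. An oracle call at $x$ returns $F(x,\xi)$ and a subgradient $s(x,\xi)$, or equivalently the cut $\ell(\cdot,x;\xi)=F(x,\xi)+\langle s(x,\xi),\cdot-x\rangle$. Liang, Monteiro and Zhang [13] introduced stochastic approximation (SA) methods based on *max-one-cut* models
$$\Gamma(\cdot)=\max_{k\in B}\sum_{i=1}^N\alpha_i^k\,\ell(\cdot,z_i;\xi_i),\qquad \alpha_i^k\ge0,\quad\sum_i\alpha_i^k=1.\tag{2}$$
Their analysis needs to control only how much $\Gamma$ overestimates $f$ at one optimal point, and for that purpose a single aggregated cut does equally well.

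What a multi-cut model can do, and a single cut cannot, is stay close to $f$ everywhere. Our goal is to find the number of oracle calls needed to achieve
$$\max_{\|u\|\le1}|\Gamma(u)-f(u)|\le\varepsilon,\tag{3}$$
and to decide whether the averaging in (2) is a good way to spend them.

Condition (3) holds exactly when $\min(\Gamma+h)$ is within $\varepsilon$ of $\min(f+h)$ for every proper closed convex $h$ with domain in the unit ball. In two-stage stochastic programming, such a model lets one change the first-stage costs and constraints without solving another second-stage problem. Multistage methods need models of this kind for their cost-to-go functions.

**Literature Review.** The exponent $n/2$ for exact data goes back to Dudley [4] and Bronshteyn and Ivanov [3]. The usual way to handle noise is to average a fresh batch for each cut; see [12, Appendix C.4] for a recent example. This suggests a cost of $\varepsilon^{-n/2}(\sigma/\varepsilon)^2$. The same power of $\varepsilon$ is optimal for convex regression from noisy values in mean square [2]. We know of no better bound for (3) with nonsmooth $f$ and noisy cuts.

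Several of our tools have precedents. Hall and Yatchew [6] showed that integrating derivative data improves the estimation of smooth functions. Our choice of anchor points is a proximal version of the projection arguments in [3, 4]. Proposition 4.1 is a functional form of the covering by Macbeath regions of Arya, da Fonseca and Mount [1], and the volume count in its proof is in the spirit of [15]. Section 7 uses the multilevel Monte Carlo idea of Heinrich and Sindambiwe [7].

**Contributions.** The table lists the numbers of oracle calls established below for $\varepsilon\ll\sigma\le1$.

| Class of methods | Oracle calls |
|---|---|
| value-blind max-one-cut, finite variance | $\Omega\big(\varepsilon^{-n}(\sigma/\varepsilon)^2\big)$ |
| value-blind max-one-cut, bounded noise | $\Omega\big(\varepsilon^{-n/2}(\sigma/\varepsilon)^2\big)$ |
| all methods, one call per sample, $n\ge3$ | $\Theta\big(\varepsilon^{-n/2}(\sigma/\varepsilon)\log(1/\varepsilon)\big)$ |
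| all methods, repeated calls per sample, $n\ge5$ | $\Theta\big(\varepsilon^{-n/2}\log(1/\varepsilon)\big)$ |

The third row, together with its sharp counterparts for $n=1,2$, is the main result. For $n\ge3$, the optimal method obtains almost all heights of its model by integrating sampled slopes. It does so in local coordinates in which convexity turns the bound on the value noise into a bound on the slope noise.

**Organization of the paper.** Section 2 gives the assumptions, the bounds for (2) and the main theorem. Section 3 describes a single-phase method, and Section 4 its multi-phase version. Section 5 contains a deferred geometric proof. Section 6 proves the lower bound, Section 7 treats sample reuse, and Section 8 concludes. Appendix A collects technical lemmas.

### 1.1 Basic definitions and notation

We write $\mathbb B$ for the closed Euclidean unit ball, $|\cdot|$ for volume or cardinality, $E^\circ$ for the polar of $E$, $\partial_\delta$ for the $\delta$-subdifferential, and $\mathrm{KL}$ for relative entropy. The constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, depend only on $n$. A $\rho$-net of a ball is a subset of size $O(\rho^{-n})$ that comes within $\rho$ of each of its points.

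John's theorem [14] states that a convex body $S$ satisfies $z+E\subseteq S\subseteq z+nE$ for some point $z$ and some origin-symmetric ellipsoid $E$. If $S=-S$, one can take $z=0$ and replace $n$ by $\sqrt n$.

## 2 The Model-Building Problem

The three subsections below fix the setting, examine the models (2), and state the main result.

### 2.1 Assumptions

Let $\mathcal P(\sigma)$ be the class of instances such that, for all $x\in2\mathbb B$:

- **(A1)** $F(\cdot,\xi)$ is convex on $2\mathbb B$, and $s(x,\xi)\in\partial F(x,\xi)$;
- **(A2)** $\mathbb E\|s(x,\xi)\|^2\le1$;
- **(A3)** $\operatorname{Var}F(x,\xi)\le\sigma^2$.

Then $f'(x):=\mathbb E\,s(x,\xi)$ is a subgradient of $f$ of norm at most one. For radius $D$ and second-moment bound $M^2$, divide $\varepsilon$ and $\sigma$ by $MD$ in every result.

A *model* is a maximum of finitely many affine functions. It is *$\varepsilon$-accurate on $X$* if $|\Gamma-f|\le\varepsilon$ on $X$. An *SA method* chooses query points in $2\mathbb B$, adaptively and possibly at random. Each call uses a fresh sample and reveals only the cut. The method *succeeds* on an instance if its model satisfies (3) with probability at least $9/10$.

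Let $N(\varepsilon,\sigma)$ be the least number of calls with which some SA method succeeds on all of $\mathcal P(\sigma)$.

### 2.2 Motivation: the cost of averaging cuts

Call a deterministic method with output (2) *value-blind* if its points and weights depend only on the observed subgradients. The size of $B$ is unrestricted, and different one-cut models may share samples.

**Theorem 2.1.** *Let $0<\varepsilon\le\sigma\le1$. A value-blind method that succeeds on $\mathcal P(\sigma)$ makes $\Omega(\varepsilon^{-n}\sigma^2/\varepsilon^2)$ calls. If it is only required to succeed when $|F-f|\le\sigma$, it still makes $\Omega(\varepsilon^{-n/2}\sigma^2/\varepsilon^2)$ calls.*

*Proof.* Take $F(x,\xi)=\|x\|^2/4+\xi$ with $\xi$ scalar and centered. The points and weights do not depend on the law of $\xi$, and
$$\ell(u,z_i;\xi_i)=f(u)-\|u-z_i\|^2/4+\xi_i.$$
Success for $\xi=0$ gives, for each $u\in\mathbb B$, one of the weight vectors, say $\alpha^u$, with $\sum_i\alpha_i^u\|u-z_i\|^2\le4\varepsilon$. For any other law, (3) fails whenever $\sum_i\alpha_i^u\xi_i>2\varepsilon$.

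Choose an $8\sqrt\varepsilon$-separated set of $m\ge c\varepsilon^{-n/2}$ points $u\in\mathbb B$. The sets $I_u=\{i:\|z_i-u\|<4\sqrt\varepsilon\}$ are disjoint, and $\sum_{i\in I_u}\alpha_i^u\ge3/4$.

First let $\xi=\pm\sigma$ with equal probabilities. Some $u$ has $|I_u|\le N/m$, so $\|\alpha^u\|\ge\frac34\sqrt{m/N}$. By symmetry and the Paley–Zygmund inequality, $\sum_i\alpha^u_i\xi_i\ge\sigma\|\alpha^u\|/3$ with probability at least $\frac16(8/9)^2>1/10$. Hence $\sigma\sqrt{m/N}\le8\varepsilon$, which is the second claim.

Next set $a_i=\alpha_i^u$ for $i\in I_u$, and $a_i=0$ for indices in no $I_u$. Since $\sum_i a_i\ge3m/4$ and $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, there is a $j$ such that the $j$ largest $a_i$ are all at least $3m/(8\sqrt{Nj})$. Let $\xi=\pm\sigma\sqrt j$ with probability $1/(2j)$ each, and $\xi=0$ otherwise.

With probability at least $1-1/e$, one of these $j$ indices, say $i\in I_u$, has $\xi_i\ne0$. Given all the magnitudes, with probability at least $1/4$ we have both $\xi_i>0$ and $\sum_{i'\ne i}\alpha^u_{i'}\xi_{i'}\ge0$. As $(1-1/e)/4>1/10$, success requires $3m\sigma/(8\sqrt N)\le2\varepsilon$. ∎

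### 2.3 Main result

**Theorem 2.2.** *There is $c>0$ such that, for $0<\sigma\le1$ and $0<\varepsilon\le c\sigma$,*
$$N(\varepsilon,\sigma)=\begin{cases}\Theta\big(\sigma^{3/2}\varepsilon^{-2}\log(2/\sigma)\big),&n=1,\\[2pt] \Theta\big(\sigma\varepsilon^{-2}\log(\sigma/\varepsilon)\log(1/\varepsilon)\big),&n=2,\\[2pt] \Theta\big(\sigma\varepsilon^{-n/2-1}\log(1/\varepsilon)\big),&n\ge3.\end{cases}$$

Three comments are in order. First, for $n\ge3$ the complexity is proportional to the standard deviation of the noise, not to its variance. Second, the hard instances are smooth and have bounded noise, so neither assumption would improve the bounds. Third, Lemma A.4 compresses the final model to $O(\varepsilon^{-n/2})$ cuts with no further oracle calls, at the price of doubling the error.

## 3 The Slope-Integration Method

This section treats $\mathcal P(1)$. Given a finite family $Z$ of points with heights $v_z$, define
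$$\operatorname{Fit}(Z,v)(u)=\max\{a(u):a\text{ affine},\ \|\nabla a\|_\infty\le1,\ a(z)\le v_z\ \ \forall z\in Z\}.$$
This is the value of a linear program with a fixed feasible set. It is therefore a model, and it is $\sqrt n$-Lipschitz on $\mathbb R^n$.

Differences of heights can be estimated from slopes. If $U$ is uniform on $[0,1]$, then
$$W=\langle s(z+U(z'-z),\xi),z'-z\rangle\quad\text{satisfies}\quad\mathbb EW=f(z')-f(z),\quad\mathbb EW^2\le\|z'-z\|^2.\tag{4}$$
Short segments are thus cheap to integrate.

For $l\ge0$ let $Y_l=2^{-l}\mathbb Z^n\cap[-2,2]^n$, and let $Y_{-1}=\{0\}$. A point $y\in Y_l\setminus Y_{l-1}$ has *level* $l$, and its parent $\pi(y)$ is a nearest point of $Y_{l-1}$. Put $f_y=f+\frac12\|\cdot-y\|^2$.

> **Algorithm 1: SI method ($n\ge3$)**
>
> **Input:** $\eta,p\in(0,1/2]$.
>
> **0.** Let $L$ be the least integer with $4^{-L}\le\eta$, and set $q=p/(2|Y_L|)$. Each computation in steps 1 and 2 is run with failure probability $q$.
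>
> **1.** For each $y\in Y_L$, use Lemma A.2 to find $z_y\in\mathbb B$ with $f_y(z_y)\le\min_{\mathbb B}f_y+\eta$.
>
> **2.** Use Lemma A.1 to estimate $f(z_0)$ within $\eta$ from sampled values. For each $y$ of level $l\in\{0,\dots,L\}$, use (4) and Lemma A.1, with variance bound $(2\sqrt n+6)^24^{-l}$, to estimate $f(z_y)-f(z_{\pi(y)})$ within $\eta_l=2^{(l-L)/4}\eta$.
>
> **3.** Obtain the height $v_y$ of $z_y$ by summing these estimates along the path from $0$ to $y$.
>
> **Output:** $\operatorname{Fit}((z_y),(v_y))$.

The guarantee below also covers two simpler variants for $n=1,2$, which are described in its proof.

**Proposition 3.1.** *On $\mathcal P(1)$, a model that is $\eta$-accurate on $\mathbb B$ with probability at least $1-p$ can be built with $O(T(\eta,p))$ calls, where*
$$T(\eta,p)=\begin{cases}\eta^{-2}\log(1/p),&n=1,\\ \eta^{-2}\log(1/\eta)\log(1/(\eta p)),&n=2,\\ \eta^{-n/2-1}\log(1/(\eta p)),&n\ge3.\end{cases}$$

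Its proof uses the following property of the fitting step.

**Lemma 3.2.** *Let $X\subseteq2\mathbb B$ be a closed ball containing $Z$. Suppose that $|v_z-f(z)|\le\delta$ on $Z$ and*
$$\min_Z\,(f-\langle g,\cdot\rangle)\le\min_X\,(f-\langle g,\cdot\rangle)+\delta\qquad\forall g\in[-1,1]^n.\tag{5}$$
*Then $\operatorname{Fit}(Z,v)$ is $2\delta$-accurate on $X$. Every $\delta/(2\sqrt n)$-net of $X$ satisfies (5).*

*Proof.* For $u\in X$, the function $f(u)+\langle f'(u),\cdot-u\rangle-\delta$ is feasible in the definition of Fit, so the model is at least $f-\delta$. Every feasible $a$ has $f-a\ge-\delta$ on $Z$, and hence $f-a\ge-2\delta$ on $X$ by (5). The last claim holds because $f-\langle g,\cdot\rangle$ is $2\sqrt n$-Lipschitz. ∎

**Proof of Proposition 3.1.** It suffices to reach accuracy $O(\eta)$, because dividing $\eta$ by a constant changes $T$ by a constant factor.

*Case $n\ge3$.* Suppose that step 1 succeeds. The minimizer of $f_y$ over $\mathbb B$ is a nonexpansive function of $y$, and by strong convexity it lies within $\sqrt{2\eta}$ of $z_y$. For $y$ of level $l$, this gives
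$$\|z_y-z_{\pi(y)}\|\le2\sqrt n\,2^{-l}+2\sqrt{2\eta}\le(2\sqrt n+6)2^{-l}.$$
The variance bounds in step 2 are therefore valid. With total probability at least $1-p$, every height has error at most $\eta+\sum_l\eta_l=O(\eta)$.

To check (5), fix $g$ and let $x$ minimize $f-\langle g,\cdot\rangle$ over $\mathbb B$. Choose $y\in Y_L$ with $\|x+g-y\|^2\le n\eta$. Up to an additive constant, $f_y(u)=f(u)-\langle g,u\rangle+\frac12\|u+g-y\|^2$. The inequality $f_y(z_y)\le f_y(x)+\eta$ then yields
$$f(z_y)-\langle g,z_y\rangle\le f(x)-\langle g,x\rangle+(1+n/2)\eta.$$
Lemma 3.2 now gives accuracy $O(\eta)$.

Step 1 uses $O(\eta^{-n/2}\eta^{-1}\log(1/q))$ calls. Up to the factor $O(\log(1/q))$, step 2 uses
$$\eta^{-2}+\sum_{l=0}^L2^{nl}4^{-l}\eta_l^{-2}=\eta^{-2}\Big(1+\sum_{l=0}^L2^{(n-2)l+(L-l)/2}\Big)=O(\eta^{-n/2-1})$$
calls, since $n-2>1/2$.

*Case $n=1$.* Let $m=\lceil\eta^{-2}\rceil$ and $Z=\{i/m:|i|\le m\}$. Estimate $f(0)$ by averaging $m$ values, and estimate each increment between neighbors by one independent copy of (4). By the inequalities of Chebyshev and Kolmogorov, all resulting heights have error at most $8\eta$ with probability at least $13/16$. Take coordinatewise medians of $O(\log(1/p))$ repetitions, and apply Lemmas A.1 and 3.2.

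*Case $n=2$.* By subtracting a preliminary estimate of $f(0)$, we may assume $|f(0)|\le1$. Fix $z\in\mathbb B$ and write $r=\|x-z\|$. Integration by parts along the rays from $z$ gives
$$f(z)=\frac1\pi\int_{r\le1}f(x)\,dx-\frac1{2\pi}\int_{r\le1}(r^{-2}-1)\langle f'(x),x-z\rangle\,dx.$$
Removing the disc $r<\eta$ changes the second term by at most $\eta$. Thus, for $x$ uniform on $2\mathbb B$, the variable
$$W_z=4F(x,\xi)\mathbf 1_{r\le1}-2(r^{-2}-1)\langle s(x,\xi),x-z\rangle\mathbf 1_{\eta\le r\le1}$$
has mean within $\eta$ of $f(z)$. Its second moment is $O(1+\int_\eta^1dr/r)=O(\log(1/\eta))$. The same oracle calls serve every $z$. Lemma A.1, a union bound over an $\eta$-net, and Lemma 3.2 complete the proof. ∎

## 4 The Multi-phase Slope-Integration Method

SI does not profit from a small $\sigma$, since the slopes may remain very noisy near a kink of $f$. The remedy is to run it on ellipsoids adapted to the current model. The next result supplies them, and Section 5 proves it.

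**Proposition 4.1.** *Let $\Gamma$ be convex and $\sqrt n$-Lipschitz on $\mathbb R^n$, let $X\subseteq2\mathbb B$, and let $0<\delta\le1$. There are $O(\delta^{-n/2})$ invertible affine maps $\Phi_i(u)=x_i+A_iu$ with $x_i\in X$, and affine functions $a_i$, such that:*

*a) the sets $\Phi_i(\mathbb B)$ cover $X$;*

*b) $\Phi_i(3\mathbb B)\subseteq x_i+\frac12\sqrt\delta\,\mathbb B$;*

*c) $0\le\Gamma-a_i\le\delta$ on $\Phi_i(3\mathbb B)$.*

> **Algorithm 2: M-SI method**
>
> **Input:** $\sigma\le1$ and $\varepsilon\le\sigma/4$.
>
> **0.** Let $k$ be the largest integer with $4^{-k}\ge\sigma$. Set $\delta_j=4^{-j}$ for $0\le j\le k$, $\delta_{k+1}=\varepsilon$, $X_j=(1+\sqrt{\delta_j})\mathbb B$ and $C_0=15\sqrt n$. Let $\Gamma_0$ be a constant that is within $1$ of $f(0)$ with probability $29/30$. Set $j=0$.
>
> **1.** Apply Proposition 4.1 to $(\Gamma_j,X_{j+1},\delta_j)$, obtaining $m_j$ pairs $(\Phi_i,a_i)$.
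>
> **2.** For each $i$, run the method of Proposition 3.1 with $\eta=\delta_{j+1}/(2C_0\delta_j)$ and $p=\delta_j/(30m_j)$ on
> $$F_i(u,\xi)=\frac{F(\Phi_i(u),\xi)-a_i(\Phi_i(u))}{C_0\delta_j}.$$
>
> **3.** Let $Z$ be a $\delta_{j+1}/(4\sqrt n)$-net of $X_{j+1}$. For each $z\in Z$, pick $i$ with $z\in\Phi_i(\mathbb B)$, and undo the scaling of the $i$-th local model to get a height $v_z$. Set $\Gamma_{j+1}=\operatorname{Fit}(Z,v)$.
>
> **4.** If $j<k$, increase $j$ by one and return to step 1.
>
> **Output:** $\Gamma_{k+1}$.

The following lemma explains why the local problems are well scaled.

**Lemma 4.2.** *If $\Gamma_j$ is $3\delta_j$-accurate on $X_j$, then every $F_i$ belongs to $\mathcal P(1)$. Moreover, $\Gamma_{j+1}$ is $\delta_{j+1}$-accurate on $X_{j+1}$ with conditional probability at least $1-\delta_j/30$.*

*Proof.* Since $\delta_{j+1}\le\delta_j/4$, Proposition 4.1(b) gives $\Phi_i(3\mathbb B)\subseteq X_j$. On this ellipsoid $|f-a_i|\le4\delta_j$, by part (c). Together with $\sigma\le\delta_j$, this shows that $F_i(u,\cdot)$ has $L^2$ norm at most $5/C_0$ for $u\in3\mathbb B$.

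An oracle call provides the subgradient $s_i(u,\xi)=A_i^\top(s(\Phi_i(u),\xi)-\nabla a_i)/(C_0\delta_j)$. For $u\in2\mathbb B$ and a coordinate vector $e$, convexity gives
$$F_i(u,\xi)-F_i(u-e,\xi)\le\langle s_i(u,\xi),e\rangle\le F_i(u+e,\xi)-F_i(u,\xi).$$
Each coordinate of $s_i$ thus has $L^2$ norm at most $15/C_0=1/\sqrt n$. This proves the first claim.

With probability at least $1-\delta_j/30$, all local models are $\eta$-accurate. The heights in step 3 then have error at most $\delta_{j+1}/2$, and Lemma 3.2 applies. ∎

**Proof of the upper bounds in Theorem 2.2.** The model $\Gamma_0$ is $3$-accurate on $X_0=2\mathbb B$ with probability at least $29/30$. By Lemma 4.2 and induction, (3) fails with probability at most $(1+\sum_{j\le k}\delta_j)/30<1/10$.

The bound $m_j=O(\delta_j^{-n/2})$ holds whether or not earlier phases succeeded. Each phase $j<k$ has constant $\eta$ and uses $O(\delta_j^{-n/2}\log(2/\delta_j))$ calls. These sum to $O(\sigma^{-n/2}\log(2/\sigma))$. Since $\sigma\le\delta_k<4\sigma$, the last phase uses
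$$O\big(\sigma^{-n/2}\,T(\varepsilon/\sigma,\ \sigma^{n/2+1}/30)\big)$$
calls. Substituting the three formulas for $T$ and using $\sigma\ge\varepsilon$ gives the stated bounds. ∎

## 5 Proof of Proposition 4.1

Put $G=\Gamma+2\|\cdot\|^2$ and
$$K(x)=\{v:G(x+v)+G(x-v)-2G(x)\le\delta\}.$$
This is a symmetric convex body contained in $\frac12\sqrt\delta\,\mathbb B$. For a fixed $x$, choose $g\in\partial G(x)$ and write $H(v)=G(x+v)-G(x)-\langle g,v\rangle$. Then $H\ge0$, and $H\le t\delta$ on $tK(x)$ for $0\le t\le1$.

The first lemma shows that $K(x)$ varies slowly.

**Lemma 5.1.** *If $w\in K(x)/4$, then $K(x)/4\subseteq K(x+w)\subseteq2K(x)$.*

*Proof.* For $v\in K(x)/4$ we have $H(w\pm v)\le\delta/2$, which gives the first inclusion. For $v\in K(x+w)$ we have $H(w+v)+H(w-v)\le\delta+2H(w)\le3\delta/2$. The points $\pm v/2$ are the midpoints of $w\pm v$ and $-w$. Hence $H(v/2)+H(-v/2)\le3\delta/4+H(-w)\le\delta$. ∎

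The second lemma shows that $K(x)$ is rarely small.

**Lemma 5.2.** *We have $\int_{3\mathbb B}|K(x)|^{-1}dx=O(\delta^{-n/2})$.*

*Proof.* Let $S(x)=\partial_\delta G(x)$. It is a convex body because $G$ is finite and strongly convex. By [8, Theorem XI.2.1.1], the support function of $S(x)-g=\partial_\delta H(0)$ is
$$v\mapsto\inf_{t>0}\frac{H(tv)+\delta}{t}.$$
Since $g\in S(x)$, John's theorem gives a symmetric ellipsoid $E$ with $|E|\le|S(x)|$ and $S(x)-g\subseteq2nE$.

For $v\in\frac\delta{2n}E^\circ$ the support function is at most $\delta$, so $H(tv)+\delta\le2t\delta$ for some $t>0$. Then $t\ge1/2$ and $H(v/4)\le H(tv)/(4t)\le\delta/2$. The same holds for $-v$, and so $v/4\in K(x)$. As $|E||E^\circ|=|\mathbb B|^2$, we obtain
$$|K(x)|^{-1}\le C\delta^{-n}|S(x)|.\tag{6}$$

Now let $x\in3\mathbb B$ and $g'\in S(x)$, and put $y=x+g'$. Testing the $\delta$-subgradient inequality at unit distance from $x$ shows that $\|y\|\le C$. Let $P(y)$ minimize $G+\frac12\|\cdot-y\|^2$ over $\mathbb R^n$. Adding the inequalities for $g'\in\partial_\delta G(x)$ and $y-P(y)\in\partial G(P(y))$ gives $\|x-P(y)\|^2\le\delta$.

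The map $(x,g')\mapsto(x,y)$ preserves volume. For each $y$ in a bounded set, $x$ is confined to a ball of radius $\sqrt\delta$. Therefore $\int_{3\mathbb B}|S(x)|\,dx=O(\delta^{n/2})$, and (6) finishes the proof. ∎

**Proof of Proposition 4.1.** Let $b=1/(27\sqrt n)$, and consider points $x_i\in X$ for which the sets $x_i+bK(x_i)$ are disjoint. By Lemma 5.1, each such set contributes at least $(b/2)^n$ to the integral in Lemma 5.2. There are thus $O(\delta^{-n/2})$ points, and we may take a maximal family.

For any $x\in X$, the set $x+bK(x)$ meets some $x_i+bK(x_i)$ at a point $z$. Lemma 5.1 gives $K(x)\subseteq4K(z)\subseteq8K(x_i)$, so $x\in x_i+9bK(x_i)$. By John's theorem, choose $A_i$ with
$$A_i(3\mathbb B)\subseteq K(x_i)\subseteq\sqrt n\,A_i(3\mathbb B).$$
Then $9bK(x_i)\subseteq A_i\mathbb B$, and (a) and (b) follow.

Finally, let $a_i$ be a linearization of $\Gamma$ at $x_i$. For $v\in K(x_i)$, the two numbers $(\Gamma-a_i)(x_i\pm v)$ are nonnegative and sum to at most $\delta$. This proves (c). ∎

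## 6 The Lower Bound

This section proves the lower bounds in Theorem 2.2 by hiding many small bumps under a noise that is locally affine.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $\frac12\mathbb B$ and zero outside $\mathbb B$. Let $\xi=(\xi_0,\xi')$ be uniform on $Q=(-1,1)^{n+1}$. Fix also a smooth $w$, compactly supported in $Q$, with $\mathbb Ew(\xi)=1$.

Set $\eta=3\varepsilon/(c_0\sigma)$, where the constant $c_0$ is chosen below. Once $c_0$ is fixed, the condition $\varepsilon\le c\sigma$ makes $\eta$ as small as needed. Define
$$\psi(u)=\frac\eta J\sum_{j=0}^{J-1}\chi(2^ju/r),\qquad(r,J)=\begin{cases}(1/128,\ 1),&n=1,\\ (\eta^{1/4},\ \lfloor\frac14\log_2(1/\eta)\rfloor),&n=2,\\ (\eta^{1/2},\ 1),&n\ge3.\end{cases}$$
In each case $4^{J-1}\eta\le r^2$. Hence $0\le\psi\le\psi(0)=\eta$, $\|\nabla\psi\|\le C\sqrt\eta$ and $\|\nabla^2\psi\|\le C$. The gradients of the summands live on disjoint annuli, so the Poincaré inequality gives
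$$\int(\psi^2+\|\nabla\psi\|^2)\le C\int\|\nabla\psi\|^2\le C\eta^2r^{n-2}/J.\tag{7}$$

Pack $\Omega(\sigma^{-n/2})$ disjoint open balls of radius $\sqrt\sigma$ into $\mathbb B$. In a ball with center $\bar x$, use the coordinate $u=(x-\bar x)/\sqrt\sigma$. Pack the region $\|u\|<1/2$ with $\Omega(r^{-n})$ disjoint open balls of radius $2r$, called *cells*. The total number $m$ of cells satisfies $m\ge c\sigma^{-n/2}r^{-n}$, and we can arrange $m\ge32$. For each cell $k$, draw $t_k$ independently and uniformly from the concentric ball of radius $r$.

For $\theta\in\{0,1\}^m$, define on each large ball
$$F_\theta(x,\xi)=\frac{\|x\|^2}8+c_0\sigma\Big[\chi(u)(\xi_0+\langle\xi',u\rangle)+w(\xi)\sum_k\theta_k\psi(u-t_k)\Big],$$
where $k$ runs over the cells of that ball. Elsewhere let $F_\theta=\|x\|^2/8$.

The perturbation has size $O(c_0\sigma)$, and its gradient and Hessian in $x$ are $O(c_0)$. For small $c_0$, all these instances therefore lie in $\mathcal P(\sigma)$. For fixed $t=(t_k)$, the means of any two of them differ by $3\varepsilon$ somewhere in $\mathbb B$, so no model is $\varepsilon$-accurate for both.

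**Lemma 6.1.** *Fix a query point in cell $k$. The relative entropy of the response with $\theta_k=0$ from the response with $\theta_k=1$, averaged over $t_k$, is at most $C\eta^2/(Jr^2)$.*

*Proof.* The response is a fixed invertible affine function of $\xi+\theta_kw(\xi)v$, where
$$v=\big(\psi(u-t_k)-\langle\nabla\psi(u-t_k),u\rangle,\ \nabla\psi(u-t_k)\big).$$
Since $\|v\|\le C\sqrt\eta$, the map $\xi\mapsto\xi+w(\xi)v$ is the identity plus a smooth contraction. It is thus a diffeomorphism. It fixes every point outside $Q$, so it maps $Q$ onto $Q$. Its Jacobian $\mathcal J=1+\langle\nabla w,v\rangle$ has mean one. By a change of variables, the relative entropy equals
$$\mathbb E[\mathcal J\log\mathcal J]\le\mathbb E(\mathcal J-1)^2\le C\|v\|^2.$$
Averaging over $t_k$ and using (7) proves the claim. ∎

**Proof of the lower bounds in Theorem 2.2.** Take a successful method with $N$ calls. For fixed $t$, let $P_\theta$ be the law of its transcript, including its random seed. Lemma A.3 applies for every $t$.

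If $\theta_k=0$, then $P_\theta$ does not depend on $t_k$, and only calls in cell $k$ contribute to $\mathrm{KL}(P_\theta\|P_{\theta+e_k})$. By the chain rule and Lemma 6.1, the average of this divergence over $t$ is at most $C\eta^2/(Jr^2)$ times the expected number of such calls under $P_\theta$. The cells are disjoint, so summing over $k$ and averaging over $\theta$ gives
$$N\ge c\,Jr^2\eta^{-2}\,m\log m.$$

For $n=1$, use $m\ge\max\{32,c\sigma^{-1/2}\}$. For $n=2$, use $mr^2\ge c/\sigma$, $m\ge c\varepsilon^{-1/2}$ and $J\ge c\log(\sigma/\varepsilon)$. For $n\ge3$, use $m\ge c\varepsilon^{-n/2}$ and $r^2=\eta$. These substitutions give the three bounds. ∎

## 7 Reusing Samples

Sample average approximation linearizes each sample at many points. Let $N_{\rm re}$ be defined like $N$, except that a method may repeat the oracle call with a sample it has already used.

**Theorem 7.1.** *For $n\ge5$, $0<\sigma\le1$ and $0<\varepsilon\le c\sigma$, we have $N_{\rm re}(\varepsilon,\sigma)=\Theta(\varepsilon^{-n/2}\log(1/\varepsilon))$. The upper bound needs only one sample in memory at a time.*

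*Proof.* Fix a finite set $V\subset2\mathbb B$ whose convex hull contains $\frac32\mathbb B$. For $x\in\mathbb B$, convexity gives
$$\tfrac12\|s(x,\xi)\|\le\max_{v\in V}F(v,\xi)-F(x,\xi)\le2\max_{v\in V}\|s(v,\xi)\|+\|s(0,\xi)\|.$$
Thus $O(1)$ calls produce a bound $\Lambda(\xi)\ge1$ for the subgradients on $\mathbb B$, with $\mathbb E\Lambda^2=O(1)$. Applied to $F(\cdot,\xi)/\Lambda$, Lemma A.4 uses $O(2^{nl})$ calls to build $F_l(\cdot,\xi)$ with $|F_l-F|\le4^{-l}\Lambda$ on $\mathbb B$. With $F_{-1}=0$, the difference $F_l-F_{l-1}$ has pointwise variance $O(16^{-l})$.

Choose $L$ with $4^{-L}=\Theta(\varepsilon)$. For each $l\le L$, average $\lceil2^{9(L-l)/2}\rceil$ independent copies of $F_l-F_{l-1}$, and add the averages. The sum has bias $O(\varepsilon)$ and variance $O(\varepsilon^2)$ at each point. Since $n>9/2$, it costs
$$O\Big(\sum_{l\le L}2^{nl+9(L-l)/2}\Big)=O(\varepsilon^{-n/2})$$
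calls. Take medians of $O(\log(1/\varepsilon))$ repetitions on an $\varepsilon$-net, apply Lemma 3.2, and rescale $\varepsilon$ by a constant.

For the lower bound, pack $m\ge c\varepsilon^{-n/2}$ disjoint balls with centers $x_k$ and radius $\rho=C\sqrt\varepsilon$ into $\mathbb B$. Let
$$F_\theta(x,\xi)=\|x\|^2/8+9\varepsilon\sum_k\xi_k\,\chi((x-x_k)/\rho),$$
where the $\xi_k$ are independent Bernoulli variables with means $(1+\theta_k)/3$. For large $C$ these instances lie in $\mathcal P(\sigma)$, and their means are $3\varepsilon$ apart. A call reveals at most one bit of one sample, so it contributes $O(1)$ to the sum in Lemma A.3. Hence $N_{\rm re}\ge c\,m\log m$. ∎

## 8 Concluding Remarks

This paper determines the number of stochastic cuts needed for a globally accurate model in every fixed dimension. For $n\ge3$, treating heights and slopes separately reduces the price of noise from $(\sigma/\varepsilon)^2$ to $\sigma/\varepsilon$ per cut, up to a logarithm. For $n\ge5$, reusing samples removes that factor as well.

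Several limitations suggest further work. First, the results count oracle calls only: the constants grow quickly with $n$, and no efficient construction of the covering is claimed. Second, the oracle is available on a larger ball than the one on which accuracy is required, and Lemma 4.2 uses this margin. Third, Theorem 2.1 does not cover points that react to sampled values, as the iterates of S-Max1C in [13] do; such methods are subject to Theorem 2.2. Finally, the complexity with two calls per sample, or any fixed number greater than one, remains open.

## References

1. S. Arya, G. D. da Fonseca and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* 58, 2017.
2. G. Balázs, A. György and C. Szepesvári. Near-optimal max-affine estimators for convex regression. *AISTATS*, 2015.
3. E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
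4. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
5. U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.
6. P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.* 35, 2007.
7. S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.
8. J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.
9. G. K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Comput. Math. Math. Phys.* 32, 1992.
10. J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM* 8, 1960.
11. S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
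12. V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
13. J. Liang, R. D. C. Monteiro and H. Zhang. Multi-cut stochastic approximation methods for solving stochastic convex composite optimization. arXiv:2505.17463, 2025.
14. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
15. C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Ann. Sci. Éc. Norm. Supér.* 54, 2021.

## Appendix A: Technical Results

The first lemma is the standard median-of-means bound.

**Lemma A.1.** *Let $p\le1/2$ and $R=\lceil8\log(1/p)\rceil$. If each of $R$ independent trials is good with probability at least $3/4$, then more than half are good with probability at least $1-p$. In particular, the mean of a variable with variance at most $V$ can be estimated within $\delta$, with probability at least $1-p$, from $R\lceil4V/\delta^2\rceil$ copies.*

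*Proof.* The first claim is Hoeffding's inequality. For the second, take the median of $R$ averages and apply Chebyshev's inequality to each. ∎

**Lemma A.2.** *For $y\in[-2,2]^n$ and $\eta,q\le1/2$, an $\eta$-minimizer of $f_y$ over $\mathbb B$ can be found with probability at least $1-q$ using $O(\eta^{-1}\log(1/q))$ calls.*

*Proof.* Consider a $1$-strongly convex function whose stochastic subgradients have second moment at most $M^2$. After $t$ steps, the projected subgradient method with weighted averaging has expected gap at most $2M^2/(t+1)$ [11]. Here $M=2+2\sqrt n$. By Markov's inequality, a run of $O(1/\eta)$ steps misses the closed convex set $S$ of $\eta$-minimizers with probability at most $1/(2n+2)$.

Perform $R=O(\log(1/q))$ independent runs. By Hoeffding's inequality, fewer than $R/(n+1)$ of them miss $S$, with probability at least $1-q$. The centerpoint theorem [14] gives a point $z$ in the convex hull of the outputs such that every closed halfspace containing $z$ contains at least $R/(n+1)$ outputs. If $z\notin S$, some such halfspace is disjoint from $S$, a contradiction. ∎

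The next lemma is an entropy form of the known fact that recovering $m$ noisy bits takes order $m\log m$ queries; compare [5].

**Lemma A.3.** *Let $m\ge32$. Suppose that the laws $P_\theta$ and the disjoint events $A_\theta$, for $\theta\in\{0,1\}^m$, satisfy $P_\theta(A_\theta)\ge9/10$. Then*
$$2^{-m}\sum_\theta\sum_{k:\theta_k=0}\mathrm{KL}(P_\theta\|P_{\theta+e_k})\ge\tfrac14m\log m.$$

*Proof.* By data processing, each term is at least $0.9\log(1/P_{\theta+e_k}(A_\theta))-\log2$. There are $m2^{m-1}$ terms. By disjointness, the numbers $P_{\theta+e_k}(A_\theta)$ sum to at most $2^m$. Jensen's inequality shows that the average term is at least $0.9\log(m/2)-\log2\ge\frac12\log m$. ∎

The last lemma combines a proximal form of Kelley's method [10] with a packing argument of the kind used in adaptive polyhedral approximation [9].

**Lemma A.4.** *Let $g$ be convex on $\mathbb B$, with an exact oracle whose subgradients have norm at most one. For $0<\delta\le1$, a maximum $\Gamma$ of cuts with $g-\delta\le\Gamma\le g$ on $\mathbb B$ can be built with $O(\delta^{-n/2})$ calls.*

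*Proof.* Start from the cut at $0$, and go through the points $y$ of a $\sqrt\delta$-net of $2\mathbb B$. Query the minimizer $x$ of $\Gamma+\frac12\|\cdot-y\|^2$ over $\mathbb B$. If $g(x)>\Gamma(x)+\delta/2$, add the new cut and repeat. Otherwise move to the next $y$.

If the cut with point and slope $(x,s)$ is added after $(x',s')$, then $\langle s-s',x-x'\rangle>\delta/2$. Hence $\|(x+s)-(x'+s')\|^2>2\delta$. All these sums lie in $2\mathbb B$, so only $O(\delta^{-n/2})$ cuts are added.

Now fix $u\in\mathbb B$ with oracle subgradient $s$. Choose $y$ within $\sqrt\delta$ of $u+s$, and let $x$ be the last query made for $y$. Since $\Gamma$ only increases,
$$g(u)+\langle s,x-u\rangle+\tfrac12\|x-y\|^2\le g(x)+\tfrac12\|x-y\|^2\le\Gamma(u)+\tfrac12\|u-y\|^2+\delta/2.$$
Completing the squares gives $g(u)\le\Gamma(u)+\frac12\|u+s-y\|^2+\delta/2\le\Gamma(u)+\delta$. ∎
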